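# Finitely Many Junctions and Piecewise Analytic Multipliers for a Class of Nonsmooth Fractional Optimal Control Problems with Analytic Data

Claude

*Autonomous unpublished manuscript*

Zalmai's optimality theorem for nonsmooth fractional control problems with linear dynamics asserts that piecewise smooth multipliers exist under Slater's condition. We show that it fails under its original hypotheses and prove two replacements. Both assume analytic data, Slater's condition, and a numerator whose smooth part has a positive definite Hessian in the control. Neither assumes that the optimal control is more than bounded and measurable. The first admits any number of mixed constraints and first-order state constraints subject to an independence condition, with polyhedral norms and, in the objective, Euclidean norms of the control. It characterizes optimality by piecewise analytic multipliers and shows that the optimal control has finitely many junctions. The second treats constraints and norm terms that involve only the control. It admits arbitrary subanalytic norms, needs no independence condition, and yields finitely many junctions with convergent fractional power series at each. Existence and duality theorems follow.

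## 1. INTRODUCTION

We study the following problem, introduced by Zalmai [19]:

$$
\text{(P)}\qquad \text{Minimize }\ \varphi(x,u)=\frac{\Phi(x,u)}{\Psi(x,u)}
=\frac{\int_a^b[f(x,u,t)+\|K(t)x\|_K+\|L(t)u\|_L]\,dt}{\int_a^b[g(x,u,t)-\|M(t)x\|_M-\|N(t)u\|_N]\,dt}
$$

subject to

$$x'=A(t)x+B(t)u,\qquad x(a)=x(b)=0,\tag{1.1}$$

$$H_i(x,u,t):=h_i(x,u,t)+\|P_i(t)x\|_{P_i}+\|Q_i(t)u\|_{Q_i}\le0,\qquad i=1,\dots,k.\tag{1.2}$$

Here $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^m$, and $f,-g,h_i$ are convex in $(x,u)$. Any norm term may be absent. Controls are bounded and measurable, the constraints hold almost everywhere, and $\Phi\ge0$, $\Psi>0$ on the feasible set. Slater's constraint qualification (SCQ) means that some feasible $(\tilde x,\tilde u)$ satisfies $H_i\le-\varepsilon<0$ a.e. for all $i$.

The main result of [19], its Theorem 3.1, concerns $C^1$ functions and continuous matrices. It states that under (SCQ) a process with piecewise smooth control is optimal if and only if it has piecewise smooth multipliers. The strong duality theorems of [19] are deduced from it. Example 5.1 below shows that the necessity part is false, so further hypotheses are unavoidable. The theorem also leaves open whether an optimal control is piecewise smooth in the first place.

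General multiplier rules give much less regularity. Under a Slater condition, Becerril and Hermosilla [4] obtain a costate of bounded variation. For nonregular mixed constraints the multipliers are measures [10] or finitely additive set functions [3]. With strong convexity and independent active constraints, Hager [13] proved that the optimal control is Lipschitz; see [12] for extensions. Finiteness of the set of junction times, at which the active constraints change, is usually an assumption, as in [5]. It can fail for polynomial data, as the problems of Fuller [20] and Robbins [15] show.

Finiteness is known for linear-quadratic problems with linear control constraints [6], for classes of piecewise analytic vector fields [17], and for strongly regular differential variational systems [14]. These results do not cover state constraints, for which the initial state and costate need not determine the extremal. The closest result with a state constraint that we know is the theorem of Albrecht and Berg [1] on Euclidean geodesics around one analytic obstacle.

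We assume analytic data, (SCQ), and $\nabla^2_{uu}f>0$, and prove two theorems.

* **Theorem 3.1** assumes an independence condition of Hager's type and polyhedral norms; $\|\cdot\|_L$ and $\|\cdot\|_N$ may also be Euclidean. A bounded measurable control is then optimal exactly when the conditions of [19] hold with piecewise analytic multipliers, and an optimal control is itself piecewise analytic. Several state constraints, mixed constraints, and kinks of norms may be active together. Strict complementarity is not required.
* **Theorem 3.2** assumes that constraints and norm terms involve only the control. It gives the same conclusions, with fractional powers at the junctions, for all subanalytic norms and without any independence condition.

To our knowledge, both finiteness statements are new even for a constant denominator, and the first is new even without norm terms.

Section 2 contains the regularity theory, which also applies to nonlinear dynamics. Section 3 gives the optimality conditions and an existence theorem. Section 4 treats duality, and Section 5 gives examples.

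## 2. PRELIMINARIES

A function on $[a,b]$ is *piecewise analytic* if there is a finite partition such that, on each open subinterval, it agrees with a function analytic near the closed subinterval. It is *piecewise Puiseux* if it is analytic on each open subinterval and has, on each side of each partition point $t_j$, a convergent expansion in nonnegative integer powers of some root of $|t-t_j|$.

For a nonempty closed convex set $\Gamma$, put

$$\sigma_\Gamma(c)=\sup_{\mu\in\Gamma}\mu\cdot c,\qquad \Gamma[c]=\{\mu\in\Gamma:\mu\cdot c=\sigma_\Gamma(c)\},\qquad \Gamma\langle c\rangle=\operatorname{span}(\Gamma[c]-\Gamma[c]).$$

We use three facts about a polyhedron $\Gamma$.

**(F1)** The domain of $\sigma_\Gamma$ is a closed convex cone. On it, $\Gamma[c]\ne\emptyset$ and $\sigma_\Gamma$ is a maximum of finitely many linear functions.

**(F2)** If $\Gamma[c]\neq\emptyset$, then $\Gamma[c']\subset\Gamma[c]$ for $c'$ near $c$. The faces not containing a given point of $\Gamma$ lie at a positive distance from it.

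**(F3)** Let $y$ be Lipschitz and $\mu(t)\in\Gamma[y(t)]$ a.e. Then $\sigma_\Gamma(y)'=\mu\cdot y'$ a.e. If $y'$ is Lipschitz, then $\sigma_\Gamma(y)$ is semiconvex and $\sigma_\Gamma(y)''=\mu\cdot y''$ a.e. If $\mu$ is Lipschitz, then $\mu'\cdot y'=0$ a.e.

To obtain (F3), consider the times at which $\Gamma[y(t)]$ is a given face. There $y$ is orthogonal to the directions of the face, and $\sigma_\Gamma(y)=\mu^0\cdot y$ for any fixed $\mu^0$ in it. Differentiate at density points. Semiconvexity follows from (F1).

The next lemma is the central step. Its proof adapts Weiss's monotonicity method [18] and the nondegeneracy argument for the obstacle problem [7]. Comparison with an analytic solution is also used in unilateral mechanics [2]. Notation in the proofs of this section is local, and $c,C$ denote positive constants in estimates.

**Lemma 2.1.** *Let $\Gamma\subset\mathbb R^d$ be a polyhedron and $\Sigma\subset\mathbb R^e$ a polyhedral cone. Let $y,\xi,q,r$ be Lipschitz on $[0,\varepsilon]$, with $y,q\in\mathbb R^d$ and $r\in\mathbb R^e$, and let $\mu$ be bounded and measurable. Suppose that a.e.*

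$$y'=F_1,\quad s=F_2,\quad \xi'=F_3,\quad q'=F_4-\mu,\qquad \mu\in\Gamma[y],\quad r\in\Sigma[s],\tag{2.1}$$

*where the $F_j$ are analytic functions of $(t,y,\xi,q,r)$ and the second equation defines $s$. Suppose that $y,r,s$ vanish at $t=0$, and that*

$$\Omega=-\partial(F_1,F_2)/\partial(q,r)$$

*is symmetric and positive definite at the initial point. Then, on an initial interval, $y,\xi,q,r$ and (a.e.) $\mu$ agree with functions analytic near $0$.*

**Proof.** We use induction on $d+e$. For $d+e=0$, (2.1) is an analytic differential equation.

*Step 1: Reductions.* Suppose that $\Gamma$ has empty interior or contains a line. Rotate $y,q,\mu$ simultaneously.

If $\Gamma\subset\{\mu_d=\text{const}\}$, append $y_d,q_d$ to $\xi$. This replaces $\Omega$ by a principal submatrix. If $\Gamma=\Gamma'\times\mathbb R$, then $y_d\equiv0$, so the last component of $F_1$ vanishes along the solution. Solve this equation analytically for $q_d$ and substitute. This replaces $\Omega$ by a Schur complement, and the equation for $q_d'$ only determines $\mu_d$.

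The induction hypothesis applies in both cases. The same holds if $\Sigma$ has empty interior or contains a line: delete $r_e$, or solve $s_e=0$ for it.

Consequently the proof is complete in each of the following situations, where limits are taken as $t\downarrow0$.

1. Some quotient $y/t^j$ tends to $Y\ne0$. By (F2), replace $\Gamma$ by $\Gamma[Y]$. A nonzero limit of $s/t^j$ is treated in the same way.
2. Some quotient $r/t^j$ tends to $R\ne0$. By (F2), $s\perp R$ for small $t$. Replace $\Sigma$ by $\Sigma+\mathbb RR$.
3. $\Gamma$ is a cone and $y\perp W$ for small $t$, for some $W\ne0$. Replace $\Gamma$ by $\Gamma+\mathbb RW$.

In particular, we may assume $y'(0)=0$.

*Step 2: Growth estimates.* Since $\partial F_1/\partial q$ is invertible, the system

$$F_1(t,0,\bar\xi,\bar q,0)=0,\qquad \bar\xi'=F_3(t,0,\bar\xi,\bar q,0)$$

has an analytic solution starting at $(\xi(0),q(0))$. Subtract it from $(\xi,q)$ and keep the same notation. Put $p=(q,r)$ and $X=(y,\xi,p)$. Then $X=O(t)$, and $F_1,F_3$ vanish at $X=0$. Let $\bar s(t)$ and $\bar\mu(t)$ be the values of $F_2$ and $F_4$ at $X=0$. We have $\bar s(0)=0$ and

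$$(y',s)=(0,\bar s)-\Omega p+\rho,\qquad q'=\bar\mu-\mu+O(|X|),\qquad y',\xi'=O(|X|),\tag{2.2}$$

where $\rho=O(|y|+|\xi|+t|p|)$ and $\rho'=O(|X|+t|p'|)$. In particular, $y''=O(|X|+|p'|)$.

Differentiate the first equation in (2.2) and multiply by $p'$. Since $r'\cdot s'=0$ by (F3),

$$p'\cdot\Omega p'=(\mu-\bar\mu)\cdot y''+r'\cdot\bar s'+O(|X|^2+|X||p'|+t|p'|^2).\tag{2.3}$$

Suppose that $\Gamma$ is a cone. Then $\sigma_\Gamma(y)=0$, so $\mu\cdot y''=0$. For small $t$, (2.2) and (2.3) give

$$|X'|\le C(|X|+|\bar\mu|+|\bar s'|).$$

If $\bar\mu$ and $\bar s$ vanish identically, Gronwall's inequality gives $X=0$, and we are done. Otherwise let $l\ge1$ be the largest integer for which $\bar\mu=O(t^{l-1})$ and $\bar s=O(t^l)$.

If $\Gamma$ is not a cone, put $l=1$. By Gronwall's inequality in the conic case, and by Lipschitz continuity in the other,

$$p',\mu=O(t^{l-1}),\qquad p=O(t^l),\qquad y,\xi,\rho=O(t^{l+1}).\tag{2.4}$$

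Let $W=\lim\bar\mu/t^{l-1}$ and $\bar S=\lim\bar s/t^l$.

*Step 3: Convergence after rescaling.* Define the bounded functions

$$Y=y/t^{l+1},\qquad (Q,R,S)=(q,r,s)/t^l,\qquad U=\mu/t^{l-1}.$$

They satisfy $U\in\Gamma[Y]$ and $R\in\Sigma[S]$. Put

$$\Theta(Q)=\min_{R\in\Sigma}\left\{\tfrac12(Q,R)\cdot\Omega(Q,R)-\bar S\cdot R\right\}.$$

This function is strongly convex and has a Lipschitz gradient, equal to the first block of $\Omega(Q,R)$ at the minimizer. By (2.2) and strong monotonicity, our $R$ differs from that minimizer by $O(t)$. With a dot denoting differentiation in $\tau=\log t$, we obtain

$$\dot Y=-(l+1)Y-\nabla\Theta(Q)+O(e^\tau),\qquad \dot Q=W-U-lQ+O(e^\tau).\tag{2.5}$$

Let $\Theta^*$ be the convex conjugate and $\hat Q=\nabla\Theta^*(-(l+1)Y)$. Then $\dot Y=\nabla\Theta(\hat Q)-\nabla\Theta(Q)+O(e^\tau)$. Consider the bounded Lipschitz function of $\tau$

$$E=\Theta(Q)+(l+1)Q\cdot Y-\sigma_\Gamma(Y)+W\cdot Y+\frac{2l+1}{l+1}\Theta^*(-(l+1)Y).$$

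By (F3) and (2.5),

$$
\begin{aligned}
\dot E&=-\dot Y\cdot\dot Q+(l+1)Q\cdot\dot Y+(\dot Q+lQ)\cdot\dot Y-(2l+1)\hat Q\cdot\dot Y+O(e^\tau)\\
&=(2l+1)(Q-\hat Q)\cdot\dot Y+O(e^\tau)\le-c|Q-\hat Q|^2+Ce^\tau .
\end{aligned}
$$

Thus $Q-\hat Q$ is square integrable near $\tau=-\infty$. Being Lipschitz, it tends to zero, and so does $\dot Y$.

Let $(Y_0,Q_0,R_0,S_0)$ be a limit along a sequence $\tau_j\to-\infty$. Then $(Y,Q)\to(Y_0,Q_0)$ uniformly on $[\tau_j,\tau_j+1]$. Averaging the second equation of (2.5) over these intervals, and using (F2) and (2.2), we find

$$W-lQ_0\in\Gamma[Y_0],\quad R_0\in\Sigma[S_0],\quad ((l+1)Y_0,S_0)=(0,\bar S)-\Omega(Q_0,R_0).\tag{2.6}$$

Two solutions of (2.6) with the same faces $\Gamma[Y_0]$ and $\Sigma[S_0]$ have differences satisfying $\Delta Y\cdot\Delta Q=\Delta S\cdot\Delta R=0$. They coincide because $\Omega$ is positive definite. Hence (2.6) has finitely many solutions. The set of limit points is connected, so $(Y,Q,R,S)$ converges.

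*Step 4: The zero limit.* If one of $Y_0,R_0,S_0$ is nonzero, Step 1 applies. Otherwise (2.6) gives $Q_0=0$, $\bar S=0$, and $W\in\Gamma$. Put

$$D(t)=\sigma_\Gamma(y)-W\cdot y\ge0,$$

so that $D=o(t^{l+1})$. By (F3), (2.3), and (2.4),

$$t^{l-1}D''=t^{l-1}(U-W)\cdot y''=p'\cdot\Omega p'+O(t^{2l-1}).$$

Moreover $q'=t^{l-1}(W-U)+O(t^l)$. Where $D>0$, the point $U$ lies in a face not containing $W$, so $|U-W|\ge c$. Hence $D''\ge ct^{l-1}$ a.e. on $\{D>0\}$ for small $t$. The inequality holds there in distributions too, since $D$ is semiconvex.

Suppose $D(t_0)>0$. For a small $c'>0$ independent of $t_0$, the function $D(t)-c't_0^{l-1}(t-t_0)^2$ has a positive maximum on $[t_0/2,3t_0/2]$ and is locally strictly convex wherever $D>0$. The maximum is therefore at an endpoint, where $D\ge c't_0^{l+1}/4$. This is impossible for small $t_0$. Thus $D=0$ on an initial interval.

If $\Gamma$ is a cone, then $y\perp W$, and $W\neq0$ by the maximality of $l$. Step 1 finishes this case. Otherwise $\mu-W\in T[y]$, where $T$ is the cone generated by $\Gamma-W$. Absorbing $W$ into $F_4$ reduces the problem to the conic case just proved. ∎

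We apply the lemma to extremals of a general control system. Let $F(x,u,t)$, $\ell(x,u,t)$, $c_0(x,u,t)$, and $c_1(x,t)$ be analytic, with $\ell$ scalar. Let $\Gamma_1$ be a polyhedron, and let $\Gamma_0$ be a product of a polyhedron and Euclidean balls centered at zero. Put $\mathcal L=\ell+v\cdot F+\nu\cdot c_0$, and consider

$$x'=F,\qquad \nabla_u\mathcal L=0,\qquad \nu\in\Gamma_0[c_0],\qquad dv=-\nabla_x\mathcal L\,dt-(\partial_xc_1)^Td\mu.\tag{2.7}$$

Here $v$ has bounded variation and $d\mu=\mu_1dt+\mu_2d\omega$, where $\omega$ is a finite nonnegative measure and $\mu_1,\mu_2$ are bounded and measurable. We require that $\mu_1\in\Gamma_1[c_1]$ a.e. and that $\mu_2$ lie in the recession cone of $\Gamma_1[c_1]$ $\omega$-a.e.

The *independence condition* at $(x,u,t)$ is

$$e_0\in\Gamma_0\langle c_0\rangle,\quad e_1\in\Gamma_1\langle c_1\rangle,\quad (\partial_uc_0)^Te_0+(\partial_xc_1\,\partial_uF)^Te_1=0\ \Longrightarrow\ e_0=0,\ e_1=0.\tag{2.8}$$

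**Theorem 2.1.** *Let $x,u,v,\nu$ be continuous and satisfy (2.7) on $[a,b]$. Suppose that $\nabla^2_{uu}\mathcal L$ is positive definite and (2.8) holds at every time. Then $x,u,v,\nu$ are piecewise analytic, and $\mu$ has a piecewise analytic density with values in $\Gamma_1[c_1]$.*

**Proof.** Fix a time, relabeled $0$, and work near it.

*Step 1: Normal form.* Suppose a block of $c_0$ belonging to a ball is nonzero at $0$. The support function of the ball is analytic near this value. Add its composition with the block to $\ell$ and delete the block. This preserves (2.7) and adds a positive semidefinite matrix to $\nabla^2_{uu}\mathcal L$.

Let $E_j=\Gamma_j\langle c_j\rangle$ at time $0$. By (F2), the polyhedral block of $\nu$ stays in the face exposed at time $0$, and this face is locally a translated cone. Each remaining ball is locally the image of a space or half-space under an analytic diffeomorphism. Hence

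$$\nu=\chi(r),\qquad r\in\Sigma[s],\qquad s=\chi'(r)^Tc_0,$$

where $\Sigma$ is a polyhedral cone, $\chi$ is analytic, $r(0)=s(0)=0$, and $\chi'(0)$ is an isomorphism onto $E_0$. The map $\chi$ is nonlinear only in blocks where $c_0$ vanishes at time $0$.

Choose $\mu^0$ in the face of $\Gamma_1$ exposed at time $0$. Let $\Gamma\subset E_1$ be this face minus $\mu^0$, and put $d\hat\mu=d\mu-\mu^0dt$. Let $y(x,t)$ be the orthogonal projection of $c_1(x,t)$ onto $E_1$. Along the solution, $y(0)=0$ and $\Gamma_1[c_1]=\mu^0+\Gamma[y]$.

By (2.8), $\partial_xy$ is onto. Complete $y$ to time-dependent analytic coordinates $(y,Zx)$, with $Z$ a constant matrix. Write

$$v=(\partial_xy)^Tq+Z^T\tilde q,\qquad \xi=(Zx,\tilde q),$$

and solve $\nabla_u\mathcal L=0$ analytically for $u$. We obtain (2.1), except that the equation for $q$ reads $dq=F_4dt-d\hat\mu$. Differentiation gives

$$\Omega=G(\nabla^2_{uu}\mathcal L)^{-1}G^T,\qquad G=\begin{pmatrix}\partial_xy\,\partial_uF\\ \chi'(0)^T\partial_uc_0\end{pmatrix}.$$

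This matrix is symmetric, and it is positive definite by (2.8).

*Step 2: Lipschitz continuity.* The functions $y,\xi$ are $C^1$, and $p=(q,r)$ is continuous. Let $\Delta$ denote the difference between values at two times in a short interval $J$ of length $h$. Since $\Delta r\cdot\Delta s\ge0$,

$$c|\Delta p|^2\le-\Delta q\cdot\Delta y'+Ch^2,\qquad |\Delta y'|\le C(|\Delta p|+h).\tag{2.9}$$

Let $\tilde y$ be affine and agree with $y$ at the ends of $J$. It takes values in the domain of $\sigma_\Gamma$. The conditions on $\mu_1,\mu_2$ and (F1) give

$$\int_J(\tilde y-y)\cdot d\hat\mu\le\int_J[\sigma_\Gamma(\tilde y)-\sigma_\Gamma(y)]\,dt\le C\int_J|\tilde y-y|\,dt.$$

Substituting $d\hat\mu=F_4dt-dq$ and integrating by parts, we get

$$-\int_Jq\cdot(y'-\tilde y')\,dt\le Ch\int_J|y'-\tilde y'|\,dt.$$

Since $\tilde y'$ is the mean of $y'$, this implies $-\iint_{J\times J}\Delta q\cdot\Delta y'\le Ch\iint_{J\times J}|\Delta y'|$. By (2.9), the mean of $|\Delta p|^2$ over $J\times J$ is at most $Ch^2$. Campanato's criterion [8] says that a continuous function satisfying this bound on all short intervals is Lipschitz. Thus $p$ is Lipschitz, and $\hat\mu$ has a bounded density, which lies in $\Gamma[y]$.

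*Step 3: Conclusion.* Lemma 2.1 gives analyticity to the right of $0$. Replacing $(t,q)$ by $(-t,-q)$ preserves its hypotheses and gives analyticity to the left. Compactness of $[a,b]$ completes the proof. ∎

General norms require a different tool. Call a set or function *definable* if it is globally subanalytic, that is, definable in the o-minimal structure $\mathbb R_{\rm an}$. Bounded definable functions on $[a,b]$ are piecewise Puiseux, and definable families of nonempty sets have definable selections. We also use the following facts from [11, Section 2].

* The field $\mathbb H=\mathbb R((t^{\mathbb Q}))$ of series with well-ordered support, with $t$ a positive infinitesimal, is an elementary extension of $\mathbb R_{\rm an}$.
* The elements definable from $t$ form the field $\mathbb P$ of convergent Puiseux series, which are the germs of definable functions at $0+$.
* Every definable function is piecewise given by terms built from field operations, roots, and restricted analytic functions.

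**Lemma 2.2.** *Let $F:(0,1)\times\mathbb R^d\to\mathbb R^d$ be bounded, definable, and Lipschitz in its second argument uniformly in the first. Then the solution of $z'=F(t,z)$, $z(0)=z_0$, is given by a convergent Puiseux series for small $t\geq0$.*

**Proof.** On series with nonnegative exponents, consider the map $z\mapsto z_0+\int F(t,z)$, with termwise integration. It raises the order of differences by at least one. Its iterates from $z_0$ lie in $\mathbb P^d$ and converge in $\mathbb H^d$ to a formal solution $\hat z$. In particular, $\hat z$ has finitely many terms below any given order. It suffices to prove $\hat z\in\mathbb P^d$, because $\hat z$ then defines a real solution, and real solutions are unique.

Choose a maximal subtuple $\hat y$ of $\hat z$ that is definably independent over $\mathbb P$. If it is empty, we are done. Otherwise $\hat z=G(t,\hat y)$ with $G$ definable. By cell decomposition, every property definable over $\mathbb P$ that holds at $\hat y$ holds near $\hat y$, and $G$ is $C^1$ in $y$ there.

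Change the subtuple to the rows giving a largest maximal minor of $\partial_yG$. By the inverse function theorem it is again a maximal independent subtuple, and by Cramer's rule the entries of the new $\partial_yG$ have modulus at most one. Thus $\hat y'=\tilde F(t,\hat y)$, where $\tilde F$ is definable and has a real Lipschitz constant in $y$ near $\hat y$.

Let $y_j$ be the sum of the terms of $\hat y$ of order at most $j$. We claim that, for each term $T$ and all large integers $j$,

$$T(t,y_j+t^jw)=t^\kappa S(t^{1/p},w)\quad\text{for all infinitesimal }w,\tag{2.10}$$

with $\kappa$ rational, $p$ a positive integer, and $S$ a convergent power series.

Such a representation persists when $j$ is increased to $j'$. Indeed, $w$ is replaced by a Puiseux polynomial without constant term plus $t^{j'-j}w$. If $T(t,\hat y)\ne0$, taking $j'-j$ large also lets us arrange $S(0,0)\ne0$. If $T(t,\hat y)=0$, then $T$ vanishes near $\hat y$. The claim now follows by induction on terms. Sums and products preserve (2.10), and so do inverses and roots when $S(0,0)\ne0$. The arguments of a restricted analytic function lie either always outside or always inside its cube near $\hat y$. In the second case they are convergent series and can be substituted.

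Apply (2.10) to $\tilde F$. The infinitesimal series $\hat w=t^{-j}(\hat y-y_j)$ satisfies

$$tw'+jw=R(w):=t^{1-j}[\tilde F(t,y_j+t^jw)-y_j'].\tag{2.11}$$

For infinitesimal arguments, $|R(w)-R(\tilde w)|\le Ct|w-\tilde w|$. Also $R(\hat w)$ has positive order. Hence the order of $R(w)$ has a positive lower bound independent of $w$.

Write a nonzero component of $R$ as $t^{i/p}S(t^{1/p},w)$ with $S(0,\cdot)\not\equiv0$. Taking $w=t^\theta w_0$, with $w_0$ a generic real vector and $\theta>0$ a small rational, shows $i\ge1$. With $s=t^{1/p}$, equation (2.11) therefore becomes

$$s\,dw/ds+jpw=sS_1(s,w)$$

with $S_1$ convergent. It has a convergent solution $w^c$ vanishing at zero, namely the fixed point of the contraction

$$w(s)\mapsto s\int_0^1\theta^{jp}S_1(\theta s,w(\theta s))\,d\theta$$

on small holomorphic functions in a small disc.

The difference $D=\hat w-w^c$ satisfies $|tD'+jD|\le Ct|D|$. If $D\ne0$, the left side has the same order as $D$, which is impossible. Thus $\hat y$, and hence $\hat z$, has entries in $\mathbb P$. ∎

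## 3. OPTIMALITY CONDITIONS

Throughout this section and the next we assume (SCQ) and the following.

**(A1)** The functions $f,g,h_i$ and all matrices are analytic on neighborhoods of their domains.

**(A2)** $\nabla^2_{uu}f$ is positive definite everywhere.

Allowing measurable controls does not change the optimal value. Indeed, mix a feasible process with the Slater process and mollify its control. Jensen's inequality and uniform continuity preserve the strict inequalities, and a small smooth control corrects the terminal state. Thus a process optimal in the class of [19] is optimal here.

Let $I_1$ index the *state constraints*, for which $h_i$ is independent of $u$ and $Q_i$ is absent. Let $I_0$ index the remaining, *mixed*, constraints. Denote the dual unit balls of the norms by $\mathbb B_K,\mathbb B_L$, and so on. Let $C_i$ be the cone generated by $\{1\}\times\mathbb B_{P_i}\times\mathbb B_{Q_i}$. Absent blocks are always omitted. For $\lambda\ge0$ we use (2.7) with

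$$
\begin{aligned}
F&=Ax+Bu,&\ell&=f-\lambda g,\\
c_0&=\big(Lu,Nu,(h_i,P_ix,Q_iu)_{i\in I_0}\big),&\Gamma_0&=\mathbb B_L\times\lambda\mathbb B_N\times\textstyle\prod_{I_0}C_i,\\
c_1&=\big(Kx,Mx,(h_i,P_ix)_{i\in I_1}\big),&\Gamma_1&=\mathbb B_K\times\lambda\mathbb B_M\times\textstyle\prod_{I_1}C_i.
\end{aligned}
$$

System (2.7) makes sense for arbitrary norms. A point $(x,u,t)$ satisfying (1.2) is *admissible*. We say that **(IC)** holds there if (2.8) holds with $\lambda=1$; it then holds for every $\lambda\ge0$. Without norm terms, (IC) says that the vectors $\nabla_uh_i$ for active $i\in I_0$ and $B^T\nabla_xh_i$ for active $i\in I_1$ are together linearly independent.

Condition (IC) holds *along* a process if it holds at $(x(t),\bar u,t)$ for every $t$ and every essential cluster value $\bar u$ of $u$ at $t$. For piecewise continuous controls these values are the one-sided limits.

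The multiplier conditions of [19] are

$$\nabla_xf+K^T\alpha-\lambda[\nabla_xg-M^T\gamma]+A^Tv+\sum_iw_i[\nabla_xh_i+P_i^T\zeta^i]+v'=0,\tag{3.1}$$

$$\nabla_uf+L^T\beta-\lambda[\nabla_ug-N^T\delta]+B^Tv+\sum_iw_i[\nabla_uh_i+Q_i^T\eta^i]=0,\tag{3.2}$$

$$w_i\ge0,\qquad w_iH_i=0,\tag{3.3}$$

$$
\begin{gathered}
\alpha\in\mathbb B_K[Kx],\quad\beta\in\mathbb B_L[Lu],\quad\gamma\in\mathbb B_M[Mx],\quad\delta\in\mathbb B_N[Nu],\\
\zeta^i\in\mathbb B_{P_i}[P_ix],\quad\eta^i\in\mathbb B_{Q_i}[Q_iu].
\end{gathered}\tag{3.4}
$$

We first derive a rule with measures by standard arguments, starting from Dinkelbach's reduction [9] as in [19].

**Lemma 3.1.** *Let $(x^*,u^*)$ be optimal and $\lambda=\varphi(x^*,u^*)$. Suppose that*

$$\text{for each }t\text{ there is }\hat u\text{ with }H_i(x^*(t),\hat u,t)<0\text{ for all }i\in I_0.\tag{3.5}$$

*Then (2.7) holds for some $v,\mu$ and some bounded measurable $\nu$, and $\mu$ has no mass at $a$ or $b$. Moreover, $u^*$ agrees a.e. with a continuous function.*

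**Proof.** The process minimizes the convex functional $\Phi-\lambda\Psi$. By (SCQ) and the convex multiplier theorem [16], $u^*$ minimizes

$$\Phi-\lambda\Psi+\sum_{I_0}\langle w_i,H_i\rangle+\sum_{I_1}\int H_i\,d\omega_i+\pi\cdot x(b)\tag{3.6}$$

over $L^\infty$, where $x$ solves the state equation with $x(a)=0$. Here $w_i\in(L^\infty)^*$ and the measures $\omega_i$ are nonnegative and satisfy complementary slackness. The vector $\pi$ exists because the terminal condition consists of finitely many linear equations. By (SCQ), the state constraints are inactive at $a$ and $b$.

By compactness, (3.5) holds with a bounded measurable $\hat u(t)$ and a uniform margin $\varepsilon$. Replace $u^*$ by $\hat u$ on a measurable set $E$. The state changes by $O(|E|)$, so minimality in (3.6) gives

$$\varepsilon\sum_{I_0}\langle w_i,1_E\rangle\le C|E|.$$

Hence each $w_i$ is a bounded function.

Now (3.6) is a sum of continuous convex integral functionals and a linear term. Subgradients of such functionals are given by measurable selections of pointwise subgradients [16]. We obtain selections as in (3.4), with $\zeta^i$ defined $\omega_i$-a.e. for $i\in I_1$. Put

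$$\nu=\big(\beta,\lambda\delta,(w_i(1,\zeta^i,\eta^i))_{I_0}\big),\qquad d\mu=\big(\alpha\,dt,\lambda\gamma\,dt,((1,\zeta^i)d\omega_i)_{I_1}\big).\tag{3.7}$$

Define $v$ by the last equation of (2.7) and $v(b)=\pi$. Integration by parts gives $\nabla_u\mathcal L=0$ a.e.

Fix $t$, and let $(u^\pm,\nu^\pm)$ be one-sided essential cluster values of $(u^*,\nu)$. They satisfy $\nabla_u\mathcal L=0$ with costate $v(t\pm)$, and $\nu^\pm\in\Gamma_0[c_0]$. Therefore $-B^Tv(t\pm)$ is a subgradient at $u^\pm$ of the strictly convex function

$$\vartheta(u)=\ell(x^*(t),u,t)+\sigma_{\Gamma_0}(c_0(x^*(t),u,t)).\tag{3.8}$$

So $u^+$ and $u^-$ are unique, and $x^*$ has one-sided derivatives $Ax^*+Bu^\pm$.

For interior $t$ put $e=\mu(\{t\})$, so that $v(t+)-v(t-)=-(\partial_xc_1)^Te$. The function $s\mapsto e\cdot c_1(x^*(s),s)$ is nonpositive and vanishes at $t$. Comparing its one-sided derivatives gives

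$$-[v(t+)-v(t-)]\cdot B(u^+-u^-)\le0.$$

Strict monotonicity of $\partial\vartheta$ forces $u^+=u^-$. Thus $u^*$ has an essential limit everywhere, and it has a continuous representative. ∎

We can now prove the main result.

**Theorem 3.1.** *Assume (A1), (A2), and (SCQ). Let each of $\|\cdot\|_L,\|\cdot\|_N$ be polyhedral or Euclidean, and let the other norms be polyhedral. Let $(x^*,u^*)$ be a feasible process along which (IC) holds, and put $\lambda=\varphi(x^*,u^*)$.*

*Then $(x^*,u^*)$ is optimal if and only if there are piecewise analytic functions $v,w_i,\alpha,\beta,\gamma,\delta,\zeta^i,\eta^i$, with $v$ continuous, that satisfy (3.1)–(3.4) a.e.*

*In that case $u^*$ has a continuous piecewise analytic representative, and the set of active constraints changes only finitely often. For this representative, (3.1)–(3.4) hold at every time, with one-sided values at partition points.*

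**Proof.** *Necessity.* If (3.5) failed at $t$, a cluster value of $u^*$ would minimize $\max_{I_0}H_i(x^*(t),\cdot,t)$ with value zero. Some convex combination of subgradients $\nabla_uh_i+Q_i^T\eta^i$ of active constraints would then vanish, contrary to (IC). Hence Lemma 3.1 applies.

In the notation of its proof, subtract the two one-sided equations $\nabla_u\mathcal L=0$:

$$(\partial_uc_0)^T(\nu^+-\nu^-)-(\partial_xc_1B)^Te=0.$$

By (IC), $e=0$ and $\nu^+=\nu^-$. At $a$ and $b$, the same argument compares two cluster values from one side. Thus $v$ is continuous and $\nu$ has a continuous representative. Also $\nabla^2_{uu}\mathcal L\ge\nabla^2_{uu}f>0$. By Theorem 2.1, $x^*,u^*,v,\nu$ and the density of $\mu$ are piecewise analytic.

Recover the multipliers from (3.7), with $w_i=d\omega_i/dt$ for $i\in I_1$. On a piece where $w_i\not\equiv0$, the functions $\zeta^i,\eta^i$ are bounded quotients of analytic functions, so they extend analytically. Where $w_i\equiv0$, and for $\gamma,\delta$ when $\lambda=0$, choose any piecewise analytic selection in (3.4). For a polyhedral norm a piecewise constant one exists. For a Euclidean norm use $c/|c|$, which is piecewise analytic when its analytic argument $c$ is not identically zero, and use zero otherwise.

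Each $H_i$ is piecewise analytic along the process, so the active set changes finitely often. The conditions extend to partition points by one-sided continuity.

*Sufficiency.* Put

$$
\begin{aligned}
\Lambda(x,u,t)={}&f-\lambda g+\alpha\cdot Kx+\beta\cdot Lu+\lambda\gamma\cdot Mx+\lambda\delta\cdot Nu\\
&+\sum_iw_i(h_i+\zeta^i\cdot P_ix+\eta^i\cdot Q_iu)+v\cdot(Ax+Bu)+v'\cdot x.
\end{aligned}
$$

This function is convex in $(x,u)$, and by (3.1) and (3.2) it is minimized at $(x^*(t),u^*(t))$. Along a feasible process its last two terms integrate to zero. Hence every feasible $(x,u)$ satisfies

$$(\Phi-\lambda\Psi)(x,u)\ge\int_a^b\Lambda(x,u,t)\,dt\ge\int_a^b\Lambda(x^*,u^*,t)\,dt.\tag{3.9}$$

By (3.3) and (3.4), the last integral equals $(\Phi-\lambda\Psi)(x^*,u^*)=0$. Thus $\varphi(x,u)\ge\lambda$. ∎

The next theorem needs no qualification beyond (SCQ). A norm is *subanalytic* if its unit ball is. Examples are the polyhedral norms and the $l_p$-norms with rational $p\ge1$.

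**Theorem 3.2.** *Assume (A1), (A2), and (SCQ). Suppose that $K,M,P_i$ are absent, the $h_i$ do not depend on $x$, and the norms are subanalytic. Then a feasible $(x^*,u^*)$ is optimal if and only if (3.1)–(3.4) hold a.e. with $\lambda=\varphi(x^*,u^*)$ and piecewise Puiseux multipliers, with $v$ continuous. In that case $u^*$ has a continuous piecewise Puiseux representative, and the set of active constraints changes only finitely often.*

**Proof.** Sufficiency follows from (3.9). For necessity, (SCQ) implies (3.5), so Lemma 3.1 gives a continuous $u^*$, bounded multipliers, and

$$v'=-\nabla_x\ell-A^Tv.$$

Fix $R>\|u^*\|_\infty$. For $(x,v)$ in a large box, let $U(x,v,t)$ minimize

$$\ell(x,u,t)+\|Lu\|_L+\lambda\|Nu\|_N+v\cdot Bu$$

subject to (1.2) and $|u|\le R$. The map $U$ is definable, and $u^*=U(x^*,v,t)$ by (3.8).

The constraint set and the nonsmooth terms do not depend on $(x,v)$, and $\ell$ is uniformly strongly convex in $u$ on this compact set. Adding the optimality inequalities for two values of $(x,v)$ shows that $U$ is Lipschitz in $(x,v)$, uniformly in $t$.

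Substitute $U$ into the state and costate equations, and extend the vector field by projection onto the box. Lemma 2.2 applies on each side of every time. By compactness, $x^*$ and $v$ are definable on $[a,b]$. Hence so are $u^*$ and the set of times at which each constraint is active.

Finally, consider the values of $(w_i,\beta,\delta,\eta^i)$ satisfying (3.2)–(3.4) at time $t$ and a sufficiently large fixed bound. They form a definable family, nonempty for almost every $t$ and, by compactness, for every $t$. A definable selection supplies the multipliers. ∎

Parameter-free forms of both theorems follow as in [19]: multiply (3.1) and (3.2) by $\Psi(x^*,u^*)$ and absorb this factor into $v$ and $w_i$.

We next give hypotheses that do not refer to an unknown solution. Call an admissible point *tangent* if, for every active $i\in I_1$ and every $\zeta\in\mathbb B_{P_i}[P_ix]$, the function $h_i+\zeta\cdot P_ix$ of $(x,t)$ has zero derivative in the direction $(Ax+Bu,1)$.

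**Theorem 3.3.** *Assume (A1), (A2), and (SCQ). Suppose that $f\ge\kappa|u|^2-C(1+|x|)$ at admissible points, for some $\kappa>0$. Suppose also that either the hypotheses of Theorem 3.2 hold, or all of the following hold:*

* *the norms are as in Theorem 3.1;*
* *at every $(x,t)$ satisfying the state constraints, some $u$ satisfies the mixed constraints strictly;*
* *(IC) holds at every tangent point.*

*Then (P) has exactly one optimal solution, and the conclusions of Theorem 3.2 or Theorem 3.1, respectively, hold for it.*

**Proof.** Add the constraint $|u|^2\le R^2$, with $R$ large, and let $\lambda_R$ be the resulting optimal value. Weak compactness in $L^2$ and weak lower semicontinuity of $\Phi-\lambda_R\Psi$ give an optimal $(x_R,u_R)$.

We have $\lambda_R\le\varphi(\tilde x,\tilde u)$, and concavity gives $\Psi\le C(1+\|u\|_2)$. Hence $\|u_R\|_2$ and $\|x_R\|_\infty$ are bounded independently of $R$. By compactness, (3.5) holds with $\hat u$ bounded independently of $R$. Lemma 3.1 gives a costate $v_R$.

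Regard (3.6), without its terminal term, as a function of independent $x\in C[a,b]$ and $u\in L^\infty$. It vanishes at $(x_R,u_R)$, and by (2.7) it has there the subgradient

$$G(x,u)=-\int x\cdot(dv_R+A^Tv_R\,dt)-\int v_R\cdot Bu\,dt.$$

The functional $G$ vanishes on solutions of (1.1). On a fixed small ball about $(\tilde x,\tilde u)$, the function (3.6) without its terminal term is bounded above uniformly in $R$. The subgradient inequality therefore bounds the norm of $G$ uniformly.

It follows that $\|B^Tv_R\|_1$ is bounded, and that $v_R$ differs by a uniformly bounded function from a solution $v^0_R$ of $v'=-A^Tv$. The functions $B^Tv_R^0$ lie in a fixed finite-dimensional space and are bounded in $L^1$. Hence $\|B^Tv_R\|_\infty$ is bounded.

Since $u_R(t)$ minimizes $\vartheta(u)+v_R\cdot Bu$, comparison with $\hat u$ and the growth hypothesis bound $\|u_R\|_\infty$ independently of $R$. For large $R$ the added constraint is inactive. Convexity of $\Phi-\lambda_R\Psi$ then shows that $(x_R,u_R)$ solves (P).

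Its control is continuous by Lemma 3.1. State constraints can be active only at interior times, where the functions $h_i+\zeta\cdot P_ix$ attain a maximum along the process. Thus every point of the process is tangent, and the relevant theorem applies.

For uniqueness, $f$ must be affine a.e. along the segment between two optimal processes. So its Hessian annihilates their difference $(\Delta x,\Delta u)$. By (A2), $|\Delta u|\le C|\Delta x|$, and Gronwall's inequality gives $\Delta x=0$ and $\Delta u=0$. ∎

## 4. DUALITY MODEL

Consider the parametric dual of [19]:

$$\text{(D)}\qquad\text{Maximize }\lambda$$

subject to $\lambda\ge0$, $w_i\ge0$, $x(a)=x(b)=0$, (3.1), (3.2), (3.4), and

$$(\Phi-\lambda\Psi)(x,u)+\int_a^b\Big[v\cdot(Ax+Bu-x')+\sum_iw_iH_i\Big]dt\ge0.\tag{4.1}$$

We restrict all functions in (D) to be piecewise Puiseux, with $x$ and $v$ continuous. Weak duality is as in [19].

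**Theorem 4.1 (Weak Duality).** *If $(\bar x,\bar u)$ is feasible for (P) and $\lambda$ is the value of a feasible solution of (D), then $\varphi(\bar x,\bar u)\ge\lambda$.*

**Proof.** Apply (3.9) to $(\bar x,\bar u)$, with the dual pair in place of $(x^*,u^*)$. By (3.4) and integration by parts, its last integral is the left side of (4.1). ∎

**Theorem 4.2 (Strong Duality).** *If (P) has an optimal solution satisfying the hypotheses of Theorem 3.1 or 3.2, then (D) attains the optimal value of (P). In the first case it does so with piecewise analytic functions. Under the hypotheses of Theorem 3.3, both problems attain their common value.*

**Proof.** The optimal process and its multipliers are feasible for (D), with equality in (4.1). Apply Theorem 4.1. ∎

## 5. EXAMPLES AND SPECIAL CASES

**Example 5.1 (Failure of Theorem 3.1 of [19]).** Let $[a,b]=[0,3]$ and $n=m=1$. Let $\chi$ be one plus the Cantor function of $[1,2]$, extended continuously by constants. Choose a smooth $x^*\le1$ that vanishes at $0$ and $3$ and equals $1$ near $[1,2]$. Then $u^*=\chi\,(x^*)'$ is smooth. Take no norm terms and

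$$A=0,\qquad B=1/\chi,\qquad h_1=x-1,\qquad f=1+u+(u-u^*(t))^2,\qquad g=1.$$

Every feasible process satisfies $\int u\,dt=-\int x\,d\chi\ge-1$, with equality for $(x^*,u^*)$. So the numerator is positive and $(x^*,u^*)$ is optimal. The zero process satisfies (SCQ), and all hypotheses of [19] hold.

However, (3.2) forces $v=-\chi$, which is not piecewise smooth. Of the hypotheses of our Theorem 3.1, only analyticity fails.

**Example 5.2 (Smooth data do not suffice).** On $[0,1]$ take $A=B=0$, $g=1$, $h_1=-u$, and $f=(u-e^{-1/t^2}\sin(1/t))^2$. Conditions (A2), (SCQ), and (IC) hold. The optimal control is the positive part of $e^{-1/t^2}\sin(1/t)$ and has infinitely many junctions.

**Example 5.3 (Fractional powers occur).** On $[0,1]$ take $A=B=0$, $g=1$, no inequality constraints, and the numerator integrand

$$\tfrac12(u_1-2)^2+\tfrac12(u_2-t)^2+\|u\|_{5/2}.$$

Theorem 3.2 applies. We have $u^*(0)=(1,0)$ and $u_2^*+(u_2^*/\|u^*\|_{5/2})^{3/2}=t$, so $u_2^*=t-t^{3/2}+o(t^{3/2})$.

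Square roots of positive semidefinite quadratic forms in the control, written as $[u^TL(t)^TL(t)u]^{1/2}$ with $L$ analytic, are Euclidean norm terms. Theorem 3.1 allows them in the objective. Theorem 3.2 allows them in the constraints as well.

## 6. CONCLUDING REMARKS

For the two analytic classes treated here, the piecewise structure that [19] assumes of the control and asserts of the multipliers follows from optimality. Theorem 2.1 gives the same structure for continuous normal extremals of nonlinear, nonconvex analytic problems, under its Hessian and independence conditions.

The results do not cover every instance of (P). Condition (IC) restricts state constraints and kinks in the state to first order. In particular, since $x(a)=x(b)=0$, it requires the rows of $KB$ and $MB$ to be jointly independent at both endpoints. Some restriction on the order is necessary in view of [15]. We have not determined whether the number of junctions stays finite when Euclidean norms of the state are admitted under (IC).
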